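\documentclass{amsart}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{microtype,fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Bernoulli}{\text{Bernoulli}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A square-root barrier in a random Fibonacci matrix model]{A square-root barrier for fixed-order extrapolation and the absence of algebraic recursions in a random Fibonacci matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}


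\begin{abstract}
Let $\ell_n$ be the expected logarithm of the sum of the entries of a product of $n$ independent matrices $\left(\begin{smallmatrix}\epsilon&1\\1&0\end{smallmatrix}\right)$ with $\epsilon\sim\Bernoulli(p)$. For $p=\frac12$, Majumdar, Mariano, Panzo, Peng and Sisti estimated the Lyapunov exponent $\lambda$ to within $O(1/n)$ by means of the integers $c_n=\exp(2^{n+1}\ell_{n+1}-2^n\ell_n)$, for which they could see no recursion. We prove that there is no algebraic recursion of any order: a nonzero polynomial in $n$, in $c_n,\dots,c_{n+k}$ and in $\log c_n,\dots,\log c_{n+k}$ vanishes for only finitely many $n$. We also determine how far estimates of this kind can be improved. For every $0<p\le\frac45$, and for every other $p$ outside a discrete subset of $(0,1)$, each rational extrapolation rule of fixed order, linear or not, applied to $\ell_n,\dots,\ell_{n+k}$ misses $\lambda$ by at least $(1-p)^{n/2}n^{-C}$ for all large $n$. The exponential rate is attained.
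\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The aim of this paper is to determine, in a basic random matrix model, how accurately the Lyapunov exponent can be read off from a fixed number of consecutive finite-time averages. Let $0<p<1$ and $q=1-p$, let $\epsilon_1,\epsilon_2,\dots$ be independent $\Bernoulli(p)$ random variables, and put
\[
Y_i=\begin{pmatrix}\epsilon_i&1\\1&0\end{pmatrix},\qquad S_n=Y_n\cdots Y_1,\qquad S_0=I.
\]
The norm of a $2\times2$ matrix will always be the sum of the absolute values of its entries. The \emph{top Lyapunov exponent} is
\begin{equation}\label{eq:lyap}
\lambda=\lim_{n\to\infty}\frac{\ell_n}{n},\qquad\text{where}\qquad \ell_n=\E\big[\log\|S_n\|\big].
\end{equation}

The invariant measure of this model is known in terms of continued fractions \cite{CLM,Goswami}. Le Page's spectral gap theorem \cite{LePage,BL} gives $\ell_n=\lambda n+\kappa+O(\beta^n)$ for some unspecified $\beta<1$. For matrices with positive entries, Pollicott \cite{Pollicott} and Jurga and Morris \cite{JM} approximate the exponent superexponentially well, using the products of all lengths up to $n$. These are upper bounds on errors, and we know of no earlier lower bound of the kind proved here.

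Our starting point is the work of Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS}. They form an array whose row $0$ is the pair $(2,1)$ and in which each pair $(a,b)$ of row $n$ contributes $(a+b,a)$ and $(b,a)$ to row $n+1$. Let $c_n$ be the product of the $2^n$ sums $a+b$ in row $n$, so that the sequence begins $3,\,15,\,480,\,1528800$. For $p=\frac12$ they prove \cite[Theorem 3.2]{MMPPS}
\begin{equation}\label{eq:MMPPS}
\frac{\log c_n}{(n+7)2^n}\le\lambda\le\frac{\log c_n}{(n+4)2^n}.
\end{equation}
They stop computing at $n=25$ and observe that no recursion among the $c_n$ is apparent \cite[Remark 3.1]{MMPPS}. One might hope for one, because the sum of the $m$th powers of the same $2^n$ numbers satisfies a linear recursion for each positive integer $m$, as happens for Stern's array \cite{Stanley}. Row $n$ lists the values of $S_n(2,1)^T$, and $Y_1(1,1)^T$ is either $(2,1)^T$ or $(1,1)^T$. Hence
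\begin{equation}\label{eq:cn}
\log c_n=2^n(2\ell_{n+1}-\ell_n)\qquad\text{when }p=\tfrac12 .
\end{equation}
Thus \eqref{eq:MMPPS} estimates $\lambda$ from two consecutive values of $\ell_n$. We ask how well any formula in a fixed number of consecutive values can do, and whether the $c_n$ satisfy a recursion after all. One lower bound answers both questions.

Our results assume that $p$ is \emph{regular} in the sense of Definition \ref{def:regular}. Every $p\le\frac45$ is regular, and the other values can accumulate only at $1$. The main results are the following.

\begin{enumerate}
\item {\bf Expansion of $\ell_n$} (See Theorem \ref{thm:expansion}): For $p\le\frac45$ there are constants $\kappa$, $A>0$ and $\rho\in(\sqrt q,1)$ such that
\[
\ell_n=\lambda n+\kappa+A(-\rho)^n-\frac{2q^{(n+3)/2}}{p^2n^2}\left(1-(-1)^n+O\Big(\frac{\log n}n\Big)\right).
\]
For other regular $p$, the term $A(-\rho)^n$ is replaced by a finite sum of real exponentials.

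\item {\bf Distance from algebraic hypersurfaces} (See Theorem \ref{thm:distance}): Let $p$ be regular and let $F(x,y_0,\dots,y_k)$ be a nonzero polynomial. For some $C$ and all large $n$, the point $(\ell_n,\dots,\ell_{n+k})$ lies at distance at least $q^{n/2}n^{-C}$ from every complex zero of $F(n,\cdot)$.

\item {\bf Square-root barrier} (See Theorem \ref{thm:barrier}): Let $p$ be regular and let $R$ be a rational extrapolation rule as in Definition \ref{def:rule}. For some $C$ and all large $n$,
\[
|R(n,\ell_n,\dots,\ell_{n+k})-\lambda|\ge q^{n/2}n^{-C}.
\]
This covers the bounds \eqref{eq:MMPPS} and the Richardson, Aitken, Shanks and Levin transformations of any fixed order. Conversely, for each $N$ some rule has error $O(q^{n/2}n^{-N})$.

\item {\bf No recursion for $c_n$} (See Theorem \ref{thm:norecursion}): For every nonzero complex polynomial $F$, the equation
\[
F(n,c_n,\dots,c_{n+k},\log c_n,\dots,\log c_{n+k})=0
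\]
holds for only finitely many $n$.
\end{enumerate}

The operator theory we use is not new. The Hankel transform approach to the Gauss map is due to Babenko \cite{Babenko} and Mayer \cite{Mayer}, and Alkauskas \cite{Alkauskas} applied it to Minkowski's measure. Inducing at a neutral fixed point and continuing the induced operator to a cut plane come from Rugh \cite{Rugh}, Prellberg \cite{Prellberg} and Isola \cite{Isola}. Singularities are used to exclude linear recursions in \cite{FGS}, and an algebraic argument in \cite{CMPPS} excludes polynomial recursions for $n^n$. We also borrow a principle of \'Ecalle's theory of resurgence \cite{Ecalle}: a singularity of the Borel transform of a solution produces a solution of the linearized equation. Our contribution is to show that in this model the Borel transform is a rational function of a logarithm, and that translating the logarithm moves its poles while preserving every algebraic recursion. The negative results on acceleration in \cite{DGB} concern whole classes of sequences, whereas ours concerns one sequence and allows rules tailored to it.

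Section \ref{sec:prelim} collects the facts we need about the Gauss map. Section \ref{sec:expansion} derives the expansion of $\ell_n$, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:applications} applies it to extrapolation and to recursions.

\section{Preliminaries}\label{sec:prelim}

For a function $f$ we write
\[
\tau f(x)=f(x+1),\qquad \cJ f(x)=x^{-2}f(1/x),
\]
so that $\cJ^2=1$. Let $\mathcal B$ be the Banach space of functions holomorphic on the disc $|x-1|<\frac32$ and continuous on its closure, with the supremum norm. For $|u|\le1$ define
\[
\cL_uf(x)=\sum_{j\ge1}u^{j-1}\tau^j\cJ f(x)=\sum_{j\ge1}\frac{u^{j-1}}{(x+j)^2}f\Big(\frac1{x+j}\Big).
\]
Each term is a compact operator on $\mathcal B$ and the series converges in norm. The operator $\cL=\cL_1$ is the transfer operator of the Gauss map. With $\chi(x)=1/(1+x)$, it satisfies
\begin{equation}\label{eq:gauss}
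\cL\chi=\chi,\qquad \int_0^1\cL f\dd x=\int_0^1f\dd x .
\end{equation}
The constant function $1$ is denoted by $\one$.

In $L^2((0,\infty),\mathrm dt)$ let $\psi_x(t)=\sqrt t\,e^{-xt}$ for $x>0$, so that $\langle\psi_x,\psi_y\rangle=(x+y)^{-2}$. The Hankel transform $H$, whose kernel is $J_1(2\sqrt{st})$, is self-adjoint and unitary, and $H\psi_x=x^{-2}\psi_{1/x}$. We identify functions of $t$ with multiplication operators. The map $U\xi(x)=\langle\xi,\psi_x\rangle$ then satisfies
\begin{equation}\label{eq:intertwine}
UH=\cJ U,\qquad Ue^{-t}=\tau U.
\end{equation}
For $0\le u\le1$ let $K_u$ be the self-adjoint Hilbert--Schmidt operator with kernel
\[
\frac{J_1(2\sqrt{st})}{\sqrt{(e^s-u)(e^t-u)}} .
\]
The following classical facts are from \cite{Babenko,Mayer,Wirsing}; see also \cite[Chapter 2]{IK}.

\begin{thm}[Babenko, Mayer, Wirsing]\label{thm:BMW}\ \\
The operators $\cL$ and $K_1$ have the same nonzero spectrum. The eigenvalue $1$ of $K_1$ is simple, and all others have modulus at most $0.3036\ldots<0.31$. If $\eta(t)=\sqrt{t/(e^t-1)}$, then $\cL^n\one(0)=\langle K_1^{n-1}\eta,\eta\rangle$ for $n\ge1$, and this tends to $1/\log2$ as $n\to\infty$.
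\end{thm}

The continuation in the next lemma is known in the setting of \cite{Rugh,Prellberg,Isola}. We give a proof because we need the exact form of the singularity. Logarithms always take their principal values.

\begin{lem}\label{lem:continuation}
The family $\cL_u$ extends to a holomorphic family of compact operators on $\mathcal B$ for $u\in\C\setminus[1,\infty)$. For small $\omega\notin(-\infty,0]$,
\[
\cL_{e^{-\omega}}f(x)=\mathcal A(\omega)f(x)+\omega\log\omega\;\Lambda_\omega(f)\,e^{(x+1)\omega},
\]
where the operator $\mathcal A(\omega)$ and the functional $\Lambda_\omega$ are holomorphic at $\omega=0$, with $\mathcal A(0)=\cL$ and $\Lambda_0(f)=f(0)$.
\end{lem}

\begin{proof}
The Taylor coefficients of $f$ at $0$ satisfy $|f_i|\le2^i\|f\|$. Hence $\hat f(t)=\sum_if_it^{i+1}/(i+1)!$ is entire, $|\hat f(t)|\le|t|e^{2|t|}\|f\|$, and $\cJ f(x)=\int_0^\infty e^{-xt}\hat f(t)\dd t$ when $\re x>2$. Summing the terms with $j\ge3$ gives
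\[
\cL_uf(x)=(\tau+u\tau^2)\cJ f(x)+u^2\int_0^\infty\frac{e^{-(x+3)t}\hat f(t)}{1-ue^{-t}}\dd t .
\]
Since $\re x\ge-\frac12$ on the disc, this integral of rank one operators converges in norm, locally uniformly for $u\notin[1,\infty)$. This gives the continuation.

Let $u=e^{-\omega}$. The integral over $t\ge1$ is holomorphic at $\omega=0$. The rest is $\int_0^1N(\omega,t)(\omega+t)^{-1}\dd t$, where
\[
N(\omega,t)f(x)=e^{-2\omega}\frac{\omega+t}{1-e^{-\omega-t}}\,e^{-(x+3)t}\hat f(t)
\]
is holomorphic for $|\omega|,|t|<2$. The quotient $(N(\omega,t)-N(\omega,-\omega))/(\omega+t)$ is holomorphic there too. So the integral equals $-N(\omega,-\omega)\log\omega$ plus a term holomorphic at $0$. This is the stated formula with $\Lambda_\omega(f)=-\hat f(-\omega)/\omega$. Letting $\omega\downarrow0$ shows that $\mathcal A(0)=\cL$.
\end{proof}

\begin{defn}\label{def:regular}
Let $\gamma(y)=\big((1-y\cL^2)^{-1}\one\big)(0)$. We call $p\in(0,1)$ \emph{regular} if $1-q^{-1}\cL^2$ is invertible on $\mathcal B$ and $\gamma(1/q)\ne0$.
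\end{defn}

\begin{lem}\label{lem:regular}
Every $p\in(0,\frac45]$ is regular. The values that are not regular can accumulate only at $1$.
\end{lem}

\begin{proof}
Since $\cL$ is compact, $(1-y\cL^2)^{-1}$ and $\gamma$ are meromorphic on $\C$. As $\gamma(0)=1$, the second claim follows.

Now let $1<y\le5$. By Theorem \ref{thm:BMW}, $1-y\cL^2$ is invertible. Let $\nu$ be the spectral measure of $\eta$ for $K_1$. Its total mass is $\pi^2/6$ and its mass at $1$ is $1/\log2$. The remaining mass is less than $0.21$ and lies in $[-0.31,0.31]$, where $|yx/(1-yx^2)|<3$. Comparing Taylor series at $y=0$ and continuing analytically, we get
\[
\gamma(y)=1+\int\frac{yx}{1-yx^2}\dd\nu(x)\le1-\frac{y}{(y-1)\log2}+0.63\le1.63-\frac5{4\log2}<0.\qedhere
\]
\end{proof}

\section{Expansion in the $\Bernoulli(p)$ Model}\label{sec:expansion}

In this section we find the singularities of $\sum_n\ell_nz^n$ in a slit disc and read off the behavior of $\ell_n$. Throughout, we put
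\[
r=q^{-1/2},\qquad w=\frac{pz}{1-q^2z^2},\qquad u=qzw,\qquad D=\{|z|<1/q\}\setminus\{z\in\mathbb R:|z|\ge r\}.
\]
Note that $1-u=(1-qz^2)/(1-q^2z^2)$ and that $u\notin[1,\infty)$ for $z\in D$. At $z=\pm r$ we have $u=1$ and $w=z$.

\subsection{The generating function}

We first express the second differences of $\ell_n$ through the operators of Section \ref{sec:prelim}. Let
\[
h(x)=\int_1^2\frac{\mathrm dy}{(x+y)^2}=\frac1{(x+1)(x+2)}=\tau\cJ\chi(x),
\]
and define
\[
g_n=\big(\cJ(q+p\tau)\big)^n\cJ h,\qquad m_n=\int_1^2g_n\dd x>0,\qquad M(z)=\sum_{n\ge0}m_nz^n .
\]

\begin{lem}\label{lem:second}
For all $n\ge0$ we have $\ell_{n+2}-2\ell_{n+1}+\ell_n=(-1)^np^2m_n$.
\end{lem}

\begin{proof}
Let $Z_n(x,y)=(x,1)S_n(y,1)^T$ and $f_n=\E[\log Z_n]$, so that $\ell_n=f_n(1,1)$. Conditioning on the first or the last matrix gives
\[
f_{n+1}(x,1)-f_n(x,1)=p\big(f_n(x,2)-f_n(x,1)\big),\qquad
f_{n+1}(1,y)-f_n(1,y)=p\big(f_n(2,y)-f_n(1,y)\big).
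\]
The second difference therefore equals $p^2\int_1^2\int_1^2\partial_x\partial_yf_n\dd x\dd y$. Moreover,
\[
\partial_x\partial_y\log Z_n=Z_n^{-2}\det S_n=(-1)^nZ_n^{-2}.
\]
Finally, $(x,1)Y_i=x\,(\epsilon_i+1/x,1)$, so induction gives $\int_1^2\E[Z_n(x,y)^{-2}]\dd y=g_n(x)$.
\end{proof}

\begin{lem}\label{lem:M}
The function $M$ extends meromorphically to $D$, where
\begin{equation}\label{eq:M}
\log\tfrac43+pzM(z)=\frac1w\int_0^1\big((1-w\cL_u)^{-1}\chi-\chi\big)\dd x .
\end{equation}
Its poles in $D$ are real, simple and of modulus greater than $1$.
\end{lem}

\begin{proof}
Consider the formal power series $g=\sum_nz^ng_n$ and $\Psi=h+pz\tau g$. The definition of $g_n$ says that $(\cJ-qz)g=\Psi$, and so $(1-q^2z^2)g=(\cJ+qz)\Psi$. Substituting this into the definition of $\Psi$ gives
\[
(1-u\tau)\Psi=\tau\cJ(\chi+w\Psi).
\]
Since $u$ and $w$ vanish at $z=0$, it follows that $\Psi=\sum_{j\ge0}w^j\cL_u^{j+1}\chi$. This series converges in $\mathcal B$ for small $z$, and integration over $[0,1]$ gives \eqref{eq:M}. Lemma \ref{lem:continuation} and the analytic Fredholm theorem continue it meromorphically to $D$.

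To locate the poles, let $W=q+pe^{-t}$ and $v=\int_1^2\psi_y\dd y$. Then $Uv=h$ and $\int_1^2U\xi\dd x=\langle\xi,v\rangle$. By \eqref{eq:intertwine}, $m_n=\langle(HW)^nHv,v\rangle$, so that
\begin{equation}\label{eq:resolvent}
M(z)=\big\langle(H-zW)^{-1}v,v\big\rangle .
\end{equation}
As $W\ge q$, the inverse exists for nonreal $z$ and has norm at most $1/(q|\operatorname{Im}z|)$. Hence the poles are real and simple.

Finally, $m_n=\langle B^{n+1}v',v'\rangle$ with $B=W^{1/2}HW^{1/2}$ and $v'=W^{-1/2}v$. The operator $B$ is self-adjoint, and $\|B\xi\|<\|\xi\|$ for every $\xi\ne0$. By the spectral theorem $m_n\to0$, which excludes poles with $|z|\le1$.
\end{proof}

Next we describe the two branch points. The singular part of $\cL_u$ has rank one, so the logarithm enters through a single fraction.

\begin{lem}\label{lem:branch}
Let $p$ be regular and $z_0\in\{r,-r\}$. There are functions $a,b,d$, holomorphic at $0$, such that for small $\zeta\notin(-\infty,0]$,
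\begin{equation}\label{eq:local}
M(z_0e^{-\zeta})=a(\zeta)+\frac{b(\zeta)\,\zeta\log\zeta}{1-d(\zeta)\,\zeta\log\zeta},\qquad b(0)=\frac2{p^2z_0(1-z_0)^2}.
\end{equation}
The values of $d(0)$ for $z_0=r$ and $z_0=-r$ are different. Moreover, $M$ has finitely many poles in $D$.
\end{lem}

\begin{proof}
For $z=z_0e^{-\zeta}$ we have $u=e^{-\omega}$, where $\omega=\frac2p\zeta+O(\zeta^2)$ is real for real $\zeta$. Thus $\log\omega-\log\zeta$ is holomorphic at $0$, and Lemma \ref{lem:continuation} gives
\[
w\cL_uf=\mathcal A_1f+\zeta\log\zeta\;\Lambda(f)\,E .
\]
Here $\mathcal A_1$, $\Lambda$ and $E\in\mathcal B$ are holomorphic in $\zeta$. At $\zeta=0$ they equal $z_0\cL$, evaluation at $0$, and $(2z_0/p)\one$. By regularity, $\mathcal R=(1-\mathcal A_1)^{-1}$ is holomorphic at $\zeta=0$. Inverting the rank one perturbation, we find
\[
(1-w\cL_u)^{-1}\chi=\mathcal R\chi+\frac{\Lambda(\mathcal R\chi)\,\zeta\log\zeta}{1-\Lambda(\mathcal RE)\,\zeta\log\zeta}\,\mathcal RE .
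\]
With \eqref{eq:M}, this gives the form \eqref{eq:local}, where
\[
b=\frac{\Lambda(\mathcal R\chi)}{pzw}\int_0^1\mathcal RE\dd x,\qquad d=\Lambda(\mathcal RE).
\]
At $\zeta=0$, \eqref{eq:gauss} shows that $\Lambda(\mathcal R\chi)=1/(1-z_0)$ and $\int_0^1\mathcal RE\dd x=2z_0/(p(1-z_0))$. This yields $b(0)$. The two values of $d(0)$ differ by
\[
\frac{2r}p\Big((1-r\cL)^{-1}\one+(1+r\cL)^{-1}\one\Big)(0)=\frac{4r}p\,\gamma(1/q)\ne0 .
\]
The poles of $M$ form a discrete subset of $(-r,r)$, and by \eqref{eq:local} there are none near $\pm r$. So they are finite in number.
\end{proof}

\begin{lem}\label{lem:onepole}
If $p\le\frac45$, then $M$ has exactly one pole in $D$, and it lies in $(1,r)$.
\end{lem}

\begin{proof}
For real $z$ with $0<|z|<r$ we have $0<u<1$ and $|w|<r\le\sqrt5$, and both $u$ and $|w|$ increase strictly with $|z|$. With $V=1/(e^t-u)$,
\[
(H+qz)(H-zW)=(1-q^2z^2)(1-wHV)(1-ue^{-t}).
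\]
The operators $H+qz$ and $1-ue^{-t}$ are invertible, and $HV$ has the same nonzero spectrum as $V^{1/2}HV^{1/2}=K_u$. By \eqref{eq:resolvent}, $z$ can be a pole only if $1/w$ is an eigenvalue of $K_u$.

For $u\le u'\le1$ we have $K_u=GK_{u'}G$ with a multiplication operator $0\le G\le1$. So the singular values of $K_u$ are nondecreasing in $u$. By Theorem \ref{thm:BMW}, the second of them is at most $0.31<1/|w|$. At a pole we must therefore have $|w|\,\|K_u\|=1$, which holds for at most one value of $|z|$. Also, $1/w$ and $-1/w$ cannot both be eigenvalues. Hence there is at most one pole.

Suppose there is no pole in $(0,r)$. By Pringsheim's theorem, the series for $M$ then converges on $(0,r)$. All the power series involved have nonnegative coefficients, so \eqref{eq:M} equals $\sum_{j\ge0}w^j\int_0^1\cL_u^{j+1}\chi\dd x$ on that interval. As $z\uparrow r$, this tends to $\sum_jr^j\log2=\infty$ by monotone convergence and \eqref{eq:gauss}. That contradicts \eqref{eq:local}.
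\end{proof}

\subsection{The case of regular $p$}

We can now extract coefficients. Section \ref{sec:lower} will use the whole of the integral \eqref{eq:T}, and not only its leading term.

\begin{thm}\label{thm:expansion}
Let $p$ be regular. There are a constant $\kappa$ and finitely many real numbers $A_i,\rho_i$ with $\sqrt q<|\rho_i|<1$ such that
\begin{equation}\label{eq:expansion}
\ell_n=\lambda n+\kappa+\sum_iA_i\rho_i^n+q^{n/2}T_n,
\end{equation}
where, for some $\delta>0$,
\begin{align}
T_n&=\int_0^\delta e^{-ns}\big(\mu_+(s)+(-1)^n\mu_-(s)\big)\dd s+O(e^{-\delta n}),\label{eq:T}\\
\mu_\pm(s)&=\frac{s\,b_\pm(s)}{\big(1+s\,d_\pm(s)(\log s+\pi i)\big)\big(1+s\,d_\pm(s)(\log s-\pi i)\big)} .\label{eq:mu}
\end{align}
The functions $b_\pm,d_\pm$ are holomorphic for $|s|<2\delta$, the denominators do not vanish on $(0,\delta]$, and
\[
b_\pm(0)=\mp\frac{2q^{3/2}}{p^2},\qquad d_+(0)\ne d_-(0).
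\]
In particular,
\begin{equation}\label{eq:leading}
T_n=-\frac{2q^{3/2}}{p^2}\cdot\frac{1-(-1)^n}{n^2}+O\Big(\frac{\log n}{n^3}\Big).
\end{equation}
If $p\le\frac45$, then the sum in \eqref{eq:expansion} is a single term $A(-\rho)^n$ with $A>0$ and $\sqrt q<\rho<1$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:second},
\[
\mathcal E(z):=\sum_{n\ge0}\ell_nz^n=\frac{\ell_0+(\ell_1-2\ell_0)z+p^2z^2M(-z)}{(1-z)^2}.
\]
By Lemma \ref{lem:branch}, $\mathcal E$ has a representation of the form \eqref{eq:local} near each of the points $z_0=\pm r$. The two values of $d(0)$ are still different, and now
\[
b(0)=\frac{p^2z_0^2}{(1-z_0)^2}\cdot\frac{-2}{p^2z_0(1+z_0)^2}=\mp\frac{2q^{3/2}}{p^2}.
\]
Take $\delta$ so small that $re^\delta<1/q$ and both representations hold for $|\zeta|<2\delta$, with $|d(\zeta)\zeta\log\zeta|<\frac12$.

In Cauchy's formula for $\ell_n$, move the contour to the boundary of $D\cap\{|z|<re^\delta\}$. The pole at $1$ contributes a linear function of $n$, whose slope is $\lambda$ by \eqref{eq:lyap}. The other poles contribute $\sum_iA_i\rho_i^n$ by Lemmas \ref{lem:M} and \ref{lem:branch}. The circular arcs contribute $O(q^{n/2}e^{-\delta n})$. The right slit contributes
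\[
\frac{q^{n/2}}{2\pi i}\int_0^\delta e^{-ns}\big(\mathcal E(re^s+i0)-\mathcal E(re^s-i0)\big)\dd s .
\]
Here $\zeta=-s$, and $\log\zeta$ equals $L_1=\log s-\pi i$ on the upper bank and $L_2=\log s+\pi i$ on the lower bank. Since
\[
\frac{b\zeta L_1}{1-d\zeta L_1}-\frac{b\zeta L_2}{1-d\zeta L_2}=\frac{b\zeta(L_1-L_2)}{(1-d\zeta L_1)(1-d\zeta L_2)},
\]
the jump is $2\pi i\mu_+(s)$, with $b_+(s)=b(-s)$ and $d_+(s)=d(-s)$. The same computation for $\mathcal E(-z)$ handles the left slit and gives \eqref{eq:T}.

Formula \eqref{eq:leading} follows from $\mu_\pm(s)=b_\pm(0)s+O(s^2|\log s|)$. For $p\le\frac45$, Lemma \ref{lem:onepole} shows that $M$ has a single polar part $A'/(1-\rho z)$, and $A'>0$ because $m_n>0$. It contributes $p^2A'(1+\rho)^{-2}(-\rho)^n$ to $\ell_n$.
\end{proof}

\subsection{The case $p=\frac12$}

Substituting Theorem \ref{thm:expansion} into \eqref{eq:cn} gives the size of $c_n$.

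\begin{cor}\label{cor:cn}
With the constants $\lambda,\kappa,A,\rho$ that belong to $p=\frac12$,
\[
\log c_n=2^n\big(\lambda(n+2)+\kappa\big)-A(1+2\rho)(-2\rho)^n-(-1)^n\,\frac{2^{\lfloor n/2\rfloor+3}}{n^2}\left(1+O\Big(\frac{\log n}n\Big)\right).
\]
\end{cor}

\begin{remark}
After multiplication by $n+7$ and $n+4$, the errors of the two bounds in \eqref{eq:MMPPS} tend to $5\lambda-\kappa$ and $\kappa-2\lambda$. If either limit were zero, the alternating term in Corollary \ref{cor:cn} would violate \eqref{eq:MMPPS}. So both errors have exact order $1/n$.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

In this section $p$ is regular. We show that no polynomial relation among $n,T_n,\dots,T_{n+k}$ holds to all orders in $1/n$, and then pass from $T_n$ to $\ell_n$.

\subsection{Truncated Laplace transforms}

Let $n\to\infty$ through the integers of one parity. A sequence $f(n)$ has the \emph{expansion} $\sum_{i\ge i_0}n^{-i}P_i(L)$, where the $P_i$ are polynomials, if
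\[
f(n)=\sum_{i_0\le i\le N}n^{-i}P_i(\log n)+o(n^{-N})\qquad\text{for every }N.
\]
Expansions are unique and respect sums and products. A nonzero expansion has a leading term $cn^\alpha L^m$, and then $f(n)\sim cn^\alpha\log^mn$. For $\theta\in\C$, the substitution $L\mapsto L+\theta$ is an automorphism of the ring of expansions. It fixes $n$ and preserves leading terms.

Let $\Sigma$ be a bounded open sector with vertex $0$ in the right half-plane. Call $\phi$ \emph{admissible} on $\Sigma$ if it is holomorphic there and, for small $s$, equals $\Phi(s,s\log s)$ with $\Phi$ holomorphic near $0\in\C^2$. Given $s_1\in\Sigma$, put
\[
\cI\phi(n)=\int_0^{s_1}e^{-ns}\phi(s)\dd s,
\]
where the path is the segment. By Watson's lemma, $\cI\phi$ has an expansion, obtained from the Taylor series of $\Phi$ by the replacement
\begin{equation}\label{eq:watson}
s^i\log^js\longmapsto n^{-i-1}\int_0^\infty e^{-x}x^i(\log x-L)^j\dd x .
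\end{equation}
The expansion depends only on $\Phi$. It vanishes only if $\Phi=0$, because the integral in \eqref{eq:watson} has degree exactly $j$ in $L$. Moreover, replacing $\log s$ by $\log s-\theta$ in $\phi$ replaces $L$ by $L+\theta$ in the expansion.

\begin{lem}\label{lem:small}
Let $\phi_0,\dots,\phi_k$ be admissible on $\Sigma$ and let $F$ be a polynomial. If $F(n,\cI\phi_0,\dots,\cI\phi_k)$ has expansion zero, then it is $O(n^Ne^{-n\re s_1})$ for some $N$.
\end{lem}

\begin{proof}
If $\phi$ and $\tilde\phi$ are admissible, then their convolution
\[
(\phi*\tilde\phi)(s)=s\int_0^1\phi(xs)\,\tilde\phi((1-x)s)\dd x
\]
is holomorphic on $\Sigma$. It is admissible because $xs\log(xs)=x(s\log s)+(x\log x)s$ and $x\log x$ is bounded on $(0,1]$. Splitting the square of integration into two triangles gives the first of the formulas
\[
\cI\phi\cdot\cI\tilde\phi=\cI(\phi*\tilde\phi)+O(e^{-n\re s_1}),\qquad \frac1n=\cI\one+O(e^{-n\re s_1}),
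\]
and the second is immediate. So for $N>\deg F$ there is an admissible $\phi$ with
\[
n^{-N}F(n,\cI\phi_0,\dots,\cI\phi_k)=\cI\phi+O(e^{-n\re s_1}).
\]
The expansion of $\cI\phi$ is zero. Hence $\phi$ vanishes near $0$, and therefore on all of $\Sigma$.
\end{proof}

The next proposition is the main step of the paper.

\begin{prop}\label{prop:key}
For every nonzero $F\in\C[x,y_0,\dots,y_k]$ there is a constant $C$ such that
\[
|F(n,T_n,\dots,T_{n+k})|\ge n^{-C}\qquad\text{for all large }n.
\]
\end{prop}

\begin{proof}
Fix the parity of $n$, and write $\varepsilon=(-1)^n$ and $\mathbf T=(T_n,\dots,T_{n+k})$. For $\theta\in\C$ let $\mu_\pm^\theta$ be given by \eqref{eq:mu} with $\log s-\theta$ in place of $\log s$. Put
\[
\phi_j^\theta(s)=e^{-js}\big(\mu_+^\theta(s)+\varepsilon(-1)^j\mu_-^\theta(s)\big).
\]
These functions are meromorphic on the right half of the disc $|s|<2\delta$. They have no poles near $0$ and are admissible on any sector of this half-disc that is free of poles. By \eqref{eq:T}, $T_{n+j}$ has the same expansion as $\cI\phi_j^0$. It suffices to show that the expansion of $F(n,\mathbf T)$ is not zero.

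Suppose otherwise, and take a counterexample $F$ of least total degree in $y_0,\dots,y_k$. This degree is positive. By minimality, each nonzero partial derivative $\partial_jF=\partial F/\partial y_j$ has a nonzero expansion at $(n,\mathbf T)$. Taking the largest of their leading terms, we obtain integers $\alpha,m$ and a nonzero polynomial $Q(X)=\sum_{j=0}^kQ_jX^j$ such that
\begin{equation}\label{eq:gradient}
\partial_jF(n,\mathbf T)=n^\alpha\log^mn\,\big(Q_j+o(1)\big),\qquad0\le j\le k .
\end{equation}

\emph{Placing a pole.} Since $b_\pm(0)\ne0$, $Q\ne0$ and $d_+(0)\ne d_-(0)$, we can choose $s_0\in(0,\delta)$ such that for $0<s\le s_0$,
\begin{equation}\label{eq:choice}
b_\pm(s)\ne0,\qquad Q(\pm e^{-s})\ne0,\qquad|d_+(s)-d_-(s)|>2\pi s\,|d_+(s)d_-(s)| .
\end{equation}
At least one of $d_\pm(s_0)$ is nonzero. We can therefore choose $\theta$ so that $\mu_+^\theta$ or $\mu_-^\theta$ has a pole at $s_0$. Let $s_*\in(0,s_0]$ be the smallest positive pole of either function. It is a pole of only one of them. Indeed, at a common pole we would have
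\[
\frac1{s_*d_+(s_*)}-\frac1{s_*d_-(s_*)}\in\{0,2\pi i,-2\pi i\},
\]
contrary to \eqref{eq:choice}. Let $X=e^{-s_*}$ if the pole belongs to $\mu_+^\theta$, and let $X=-e^{-s_*}$ otherwise.

\emph{Passing on both sides of the pole.} Choose a thin sector about the positive axis, of radius slightly greater than $s_*$, which contains no pole of $\mu_\pm^\theta$ except $s_*$. The $\phi_j^\theta$ are admissible on its open upper half and on its open lower half. Take $s_1$ in the upper half with $\re s_1>s_*$, and set
\[
y_j^+=\int_0^{s_1}e^{-ns}\phi_j^\theta(s)\dd s,\qquad y_j^-=\int_0^{\overline{s_1}}e^{-ns}\phi_j^\theta(s)\dd s .
\]
The expansions of both vectors $\mathbf y^\pm$ are obtained from that of $\mathbf T$ by $L\mapsto L+\theta$. This has two consequences. First, \eqref{eq:gradient} holds with $\mathbf y^+$ in place of $\mathbf T$. Second, $F(n,\mathbf y^\pm)$ has expansion zero, so Lemma \ref{lem:small} gives
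\begin{equation}\label{eq:tiny}
F(n,\mathbf y^\pm)=O(n^Ne^{-n\re s_1}).
\end{equation}

Now apply the residue theorem to the triangle with vertices $0,\overline{s_1},s_1$. There is a nonzero polynomial $P$, independent of $j$, such that
\[
y_j^--y_j^+=X^jP(n+j)e^{-ns_*}+O(e^{-n\re s_1})=P(n)e^{-ns_*}\big(X^j+o(1)\big).
\]
The vectors $\mathbf y^\pm$ are bounded. By Taylor's formula and \eqref{eq:gradient}, for some $N'$,
\[
F(n,\mathbf y^-)-F(n,\mathbf y^+)=n^\alpha(\log^mn)\,P(n)e^{-ns_*}\big(Q(X)+o(1)\big)+O(n^{N'}e^{-2ns_*}).
\]
Since $Q(X)\ne0$ by \eqref{eq:choice} and $\re s_1>s_*$, this contradicts \eqref{eq:tiny}.
\end{proof}

\subsection{Distance from hypersurfaces}

It is convenient to allow exponentials in the coefficients. Let $\mathcal P_k$ be the ring of finite sums
\[
F(x,\mathbf y)=\sum_{\beta>0}\beta^xF_\beta(x,\mathbf y),\qquad F_\beta\in\C[x,y_0,\dots,y_k].
\]

\begin{thm}\label{thm:distance}
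Let $p$ be regular and let $F\in\mathcal P_k$ be nonzero. There is a constant $C$ such that, for all large $n$ and all $\mathbf y\in\C^{k+1}$,
\[
\max_{0\le j\le k}|y_j-\ell_{n+j}|\le q^{n/2}n^{-C}\qquad\text{implies}\qquad|F(n,\mathbf y)|\ge e^{-Cn}.
\]
\end{thm}

\begin{proof}
Fix the parity of $n$. Then \eqref{eq:expansion} reads $\ell_{n+j}=E_j(n)+q^{(n+j)/2}T_{n+j}$, where $E_j\in\mathcal P_k$ does not involve $\mathbf y$. The substitution $y_j=E_j(x)+q^{(x+j)/2}t_j$ is invertible within $\mathcal P_k$. It therefore turns $F$ into a nonzero sum $\sum_\beta\beta^xG_\beta(x,\mathbf t)$. Let $\beta_0$ be the largest base with $G_{\beta_0}\ne0$.

By Proposition \ref{prop:key}, $|G_{\beta_0}(n,T_n,\dots,T_{n+k})|\ge n^{-C_0}$ for some $C_0$ and all large $n$. The hypothesis on $\mathbf y$ gives $|t_j-T_{n+j}|\le q^{-k/2}n^{-C}$. In particular $\mathbf t$ is bounded, so each $G_\beta$ and its gradient grow at most polynomially in $n$. If $C$ is large enough, it follows that $|G_{\beta_0}(n,\mathbf t)|\ge\frac12n^{-C_0}$. The terms with $\beta<\beta_0$ are exponentially smaller. Thus $|F(n,\mathbf y)|\ge\frac14\beta_0^nn^{-C_0}$ for large $n$, and we finish by increasing $C$.
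\end{proof}

\section{Extrapolation and Recursions}\label{sec:applications}

\subsection{The square-root barrier}

A lower bound needs some restriction on the formulas allowed, since the constant $\lambda$ is itself a formula. Multiplying every matrix by $e^a$ adds $an$ to $\ell_n$ and $a$ to $\lambda$. We require only that the formula respond linearly to this change.

\begin{defn}\label{def:rule}
A \emph{rational extrapolation rule} of order $k$ is a real rational function $R(x,y_0,\dots,y_k)$ for which there is a nonzero rational function $\varrho(x)$ such that, identically in $a$,
\[
R\big(x,\,y_0+ax,\,y_1+a(x+1),\dots,y_k+a(x+k)\big)=R(x,y_0,\dots,y_k)+a\varrho(x).
\]
\end{defn}

The coefficients of $R$ may depend on $p$ in any way. Examples are $\ell_n/n$, the increment $\Delta_n=\ell_{n+1}-\ell_n$, and, by \eqref{eq:cn}, both sides of \eqref{eq:MMPPS}. Further examples arise by applying to $\ell_n/n$ or to $\Delta_n$ any rational sequence transformation that commutes with adding a constant. The Richardson, Aitken, Shanks and Levin transformations of fixed order are of this type \cite{BRZ}.

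\begin{thm}\label{thm:barrier}
Let $p$ be regular.
\begin{enumerate}[(i)]
\item For every rational extrapolation rule $R$ there is a constant $C$ such that, for all large $n$, the value $R(n,\ell_n,\dots,\ell_{n+k})$ is defined and
\[
|R(n,\ell_n,\dots,\ell_{n+k})-\lambda|\ge q^{n/2}n^{-C}.
\]
\item For every positive integer $N$ there is a linear rule with constant coefficients whose error is $O(q^{n/2}n^{-N})$.
\item If $p\le\frac45$, then Aitken's rule attains the optimal exponential rate:
\[
\Delta_n-\frac{(\Delta_{n+1}-\Delta_n)^2}{\Delta_{n+2}-2\Delta_{n+1}+\Delta_n}=\lambda+O(q^{n/2}n^{-2}).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (i), write $R-\lambda=F_1/F_2$ with polynomials $F_1,F_2$. Both are nonzero, since $R$ is not constant. By Theorem \ref{thm:distance}, $F_2(n,\ell_n,\dots,\ell_{n+k})\ne0$ for large $n$, so the error $e_n=R(n,\ell_n,\dots,\ell_{n+k})-\lambda$ is defined. Put $a=-e_n/\varrho(n)$ and $y_j=\ell_{n+j}+a(n+j)$. Clearing denominators in Definition \ref{def:rule} shows that $F_1(n,\mathbf y)=0$. Theorem \ref{thm:distance}, applied to $F_1$, now gives $|a|(n+k)>q^{n/2}n^{-C'}$ for some $C'$. As $\varrho$ is a nonzero rational function, (i) follows.

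For (ii), let
\[
Q(X)=\sum_jQ_jX^j=c\,(X-1)(X^2-q)^N\prod_i(X-\rho_i),
\]
with $c$ chosen so that $Q'(1)=1$. Then $\sum_jQ_jy_j$ is a rule with $\varrho=1$. By \eqref{eq:expansion} and \eqref{eq:T}, its error is
\[
q^{n/2}\int_0^\delta e^{-ns}\Big(Q(\sqrt q\,e^{-s})\mu_+(s)+(-1)^nQ(-\sqrt q\,e^{-s})\mu_-(s)\Big)\dd s+O(q^{n/2}e^{-\delta n}).
\]
The expression in parentheses is $O(s^{N+1})$, which proves (ii).

For (iii), Theorem \ref{thm:expansion} gives $x_n:=\Delta_n-\lambda=-A(1+\rho)(-\rho)^n+O(q^{n/2}n^{-2})$. The error of Aitken's rule is
\[
\frac{x_nx_{n+2}-x_{n+1}^2}{x_{n+2}-2x_{n+1}+x_n}.
\]
The numerator is $O(\rho^nq^{n/2}n^{-2})$, and the denominator has exact order $\rho^n$.
\end{proof}

\subsection{The sequence $c_n$}

For $p=\frac12$, multiplying the lower bound by $2^n$ leaves a gap of about $2^{n/2}$. This keeps different monomials in the $c_n$ far apart.

\begin{thm}\label{thm:norecursion}
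Let $k\ge0$ and let $F$ be a nonzero complex polynomial in $2k+3$ variables. Then
\[
F(n,c_n,\dots,c_{n+k},\log c_n,\dots,\log c_{n+k})\ne0
\]
for all sufficiently large $n$.
\end{thm}

\begin{proof}
Take $p=\frac12$, which is regular by Lemma \ref{lem:regular}. Write the left side as a finite sum $\sum_\nu f_\nu(n)\,\mathbf c^\nu$, where $\mathbf c^\nu=\prod_jc_{n+j}^{\nu_j}$ and each $f_\nu$ is a nonzero polynomial in $n,\log c_n,\dots,\log c_{n+k}$.

The linear forms $2y_{j+1}-y_j$, $0\le j\le k$, are linearly independent. So by \eqref{eq:cn}, $f_\nu(n)$ is the value of a nonzero element of $\mathcal P_{k+1}$ at $(n,\ell_n,\dots,\ell_{n+k+1})$. Theorem \ref{thm:distance} and the bound $\ell_n=O(n)$ give
\begin{equation}\label{eq:coefficients}
e^{-Cn}\le|f_\nu(n)|\le e^{Cn}
\end{equation}
for some $C$ and all large $n$.

If $\nu\ne\nu'$, then $2^{-n}\log(\mathbf c^\nu/\mathbf c^{\nu'})$ is a fixed nonzero linear form in $\ell_n,\dots,\ell_{n+k+1}$. Its modulus is a constant multiple of the distance from this point to the kernel of the form. Theorem \ref{thm:distance} therefore gives
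\[
\big|\log(\mathbf c^\nu/\mathbf c^{\nu'})\big|\ge2^{n/2}n^{-C'}
\]
for some $C'$ and all large $n$. Thus, for each large $n$, the largest monomial exceeds every other by a factor of at least $\exp(2^{n/2}n^{-C'})$. By \eqref{eq:coefficients}, its term is larger in modulus than the sum of all the others.
\end{proof}

We close with three remarks on the scope of these results.

\begin{remark}
Finitely many auxiliary sequences do not help. Suppose that $\mathbf v_{n+1}=\Phi(n,\mathbf v_n)$ in $\C^k$ and $c_n=\Pi(n,\mathbf v_n)$, where $\Phi$ and $\Pi$ are rational and their denominators do not vanish along the orbit. Then $n,c_n,\dots,c_{n+k}$ are the values of $k+2$ fixed rational functions of the $k+1$ variables $(n,\mathbf v_n)$. They are therefore algebraically dependent, contrary to Theorem \ref{thm:norecursion}. The same argument applies to $\log c_n$. So the growing array of \cite{MMPPS} cannot be replaced by a rational recursion with a bounded number of entries.
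\end{remark}

\begin{remark}
The last step in the proof of Theorem \ref{thm:norecursion} uses only the size of the coefficients. It excludes any relation $\sum_\nu f_\nu(n)\mathbf c^\nu=0$ in which the $f_\nu$ are nonvanishing sequences with $\log|f_\nu(n)|=O(\beta^n)$ for some $\beta<\sqrt2$. Factorials, Fibonacci numbers and the products of the first $n$ Fibonacci numbers are all allowed.
\end{remark}

\begin{remark}
Theorem \ref{thm:barrier} concerns rules of fixed order applied to $\ell_n$, with the norm fixed in the introduction. It does not limit methods whose order grows with $n$ or which use other data, such as the determinant method of \cite{Pollicott}. We have not decided whether it holds at the values of $p$ that are not regular.
\end{remark}

\end{document}
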